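\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Distance to Irregularity and the Sample Complexity of\\ Least Squares in High Dimensional System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Ordinary Least Squares (OLS) for an $n$-dimensional linear system with transition matrix $A$, observed along one trajectory of length $N$ under isotropic Gaussian excitation. Large Jordan blocks and explosive modes make the states exponentially large, and both have been reported to defeat OLS in high dimensions. We show that neither does so by itself. What matters is the distance $\mu$ from $A$ to the matrices that have an explosive eigenvalue with \emph{two} independent eigenvectors. For every $A$, stable or not, the error in operator norm is
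$O\big(\sqrt{n\log n\,\log(N(1+\|A\|)/\mu)/N}\big)$
as soon as this expression is small. No Gramian, mixing time or Jordan basis enters. Hence $O(n\log^2 n)$ samples suffice for a single Jordan block with any bounded eigenvalue, where earlier guarantees need at least order $n^2$. They also suffice for any bounded matrix after a polynomially small random perturbation. Conversely, OLS can need order $n\log(1/\mu)$ samples, so its sample complexity in terms of $n$ and $\mu$ is determined up to a factor $\log n$. The proof reduces the error to a deterministic contour integral, and uses Green's identity to move the contour to points where the data control the integrand.
\end{abstract}

\section{Introduction}
Least squares is the standard way to estimate $A$ from a trajectory of $x_{t+1}=Ax_t+w_t$. In fixed dimension its behavior is understood. Call $A$ \emph{regular} if every eigenvalue outside the closed unit disc has geometric multiplicity one. OLS is consistent for regular systems \cite{faradonbeh,sarkar} and can be inconsistent for irregular ones \cite{nielsen,phillips}. In high dimensions much less is known. The bounds of \cite{faradonbeh,sarkar} contain constants that depend on a Jordan decomposition and are not controlled in $n$. Those of \cite{simchowitz,tsiamis} exclude explosive modes and contain the log-determinant of a Gramian, which is at least of order $n^2$ for the Jordan block $J_n(0.9)$. Sharp rates are known for strictly stable systems after a burn-in \cite{jedra,zhou}, but the burn-in of \cite{jedra} involves $\sum_t\|A^t\|$, which is exponential in $n$ for the same block.

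Naeem and Pajic \cite{naeem} asked whether these large constants reflect a real limitation, and proposed to look for the answer in the geometry of invariant subspaces. From simulations and heuristic arguments they concluded that OLS breaks down for one large stable Jordan block, and also when one explosive mode is added to a diagonal system; see also \cite{naeem2}. We show that geometric multiplicity is indeed decisive, but that OLS succeeds on both of these examples with a nearly linear number of samples.

\paragraph{Contributions and main results:}
Let $\mu_N(A)$ be the smallest value, capped at $1$, of the \emph{second} smallest singular value of $zI-A$ over $|z|\ge 1+1/N$. Theorem~\ref{thm:main} states that for every real matrix $A$, with probability $1-\delta$,
\[
 \|\hat A-A\|\le C\sqrt{\frac{\neff}{N}},\qquad
 \neff:=n\,\log\frac n\delta\,\log\frac{N(1+\|A\|)}{\delta\,\mu_N(A)},
\]
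provided $N\ge C\neff$. The margin enters only through its logarithm. Whenever it is polynomially small, OLS attains up to logarithms the rate $\sqrt{n/N}$, which no estimator can beat even on scaled orthogonal matrices \cite{simchowitz}. This covers a single Jordan block with any eigenvalue, every rank-one perturbation of a contraction, and every matrix after a small Gaussian perturbation (Corollaries~\ref{cor:classes} and~\ref{cor:smooth}). To our knowledge it is the first guarantee for OLS with nearly linear dependence on $n$ that covers large Jordan blocks and explosive modes.

Two converses complete the picture. Theorem~\ref{thm:lower} shows that the product $n\log(1/\mu)$ is necessary for OLS. Theorem~\ref{thm:two} shows that stability cannot replace the margin: if a Jordan block with eigenvalue near $1$ is cut into two halves, the in-sample prediction error of OLS stays of the size of the noise until $N$ is of order $n^2$.

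\paragraph{Structure of the paper:}
Section~\ref{sec:conc} defines the margin and proves the concentration inequality that we need. Section~\ref{sec:ols} sets up the OLS problem and proves the main theorem and its sharpness. Section~\ref{sec:jordan} treats Jordan blocks and generic systems. Section~\ref{sec:end} lists open questions.

\section{Concentration of measure for the Fourier transform of the excitations}
\label{sec:conc}
\paragraph{Notations:}
Throughout, $n\ge2$, and $c,C$ are positive universal constants that may change from line to line. The Euclidean norm of a row or column is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\spec(A)$ is the spectrum. An integral with no indicated measure is taken over the unit circle $\T$ with respect to normalized arc length. The excitations $w_0,w_1,\ldots$ are independent $\mathcal N(0,I_n)$ vectors, and
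\[
 E=[w_0,\ldots,w_{N-1}],\qquad W(z)=\sum_{t=0}^{N-1}w_tz^{-t}.
\]

\paragraph{Notions of regularity:}
The classical condition has the following quantitative form.

\begin{definition}[Regularity margin]
For $A\in\R^{n\times n}$ let
\[
 \mu_N(A)=\min\Big\{1,\ \inf_{z\in\C,\ |z|\ge1+1/N}\sigma_{n-1}(zI-A)\Big\}.
\]
\end{definition}
By the Eckart--Young theorem, the infimum is the distance in operator norm from $A$ to the complex matrices having an eigenvalue of modulus at least $1+1/N$ and geometric multiplicity at least two. The margin says that $(zI-A)^{-1}$ has at most one singular value above $1/\mu_N(A)$. That one singular value may be arbitrarily large.

We use three known facts.

\begin{theorem}[\cite{tropp} for (i) and (ii), \cite{davidson} for (iii)]
\label{thm:tools}
\leavevmode
\begin{enumerate}
\item[(i)] If $Z_j$ are independent random Hermitian matrices and $H$ is a fixed Hermitian matrix, then
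$\E\tr\exp(H+\sum_jZ_j)\le\tr\exp(H+\sum_j\log\E e^{Z_j})$.
\item[(ii)] Let $M_j\in\C^{n\times n}$ satisfy $\|\sum_jM_jM_j^*\|\le\mathsf v$ and $\|\sum_jM_j^*M_j\|\le\mathsf v$, and let $\gamma_j$ be independent standard normals. Then $\|\sum_j\gamma_jM_j\|\le\sqrt{2\mathsf v\Lambda}$ with probability at least $1-2ne^{-\Lambda}$.
\item[(iii)] For $N\ge n$, each of the bounds $\sigma_n(E)\ge\sqrt N-\sqrt n-s$ and $\|E\|\le\sqrt N+\sqrt n+s$ holds with probability at least $1-e^{-s^2/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Weighted periodograms]
\label{thm:period}
Let $\Xi:\T\to\C^{d\times n}$ be measurable, with $\|\Xi(z)\|_F^2\le\mathsf b$ and $\big\|\int\|\Xi\|_F^2\,\Xi\Xi^*\big\|\le\mathsf v$. With probability at least $1-2de^{-\Lambda}$,
\[
 \Big\|\int\Xi\,\Big(\frac{WW^*}{N}-I\Big)\,\Xi^*\Big\|
 \le 6\Big(\sqrt{\frac{\mathsf v\Lambda}{N}}+\frac{\mathsf b\Lambda}{N}\Big).
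\]
\end{theorem}
\begin{proof}
Let $Z$ be the matrix inside the norm. Take an independent copy $(w_t')$ of the excitations, and define $\tilde W$ and $\tilde Z$ in the same way from $(w_t+iw_t')/\sqrt2$. Then $\E[\tilde Z\mid w]=Z/2$.

Fix $\alpha\in\T$ and let $z_j=\alpha e^{2\pi ij/N}$ for $0\le j<N$. By unitary invariance, the vectors $\zeta_j=\Xi(z_j)\tilde W(z_j)/\sqrt N$ are independent circular Gaussians with covariances $\Sigma_j=\Xi(z_j)\Xi(z_j)^*$. Wick's formula gives $\E(\zeta_j\zeta_j^*)^p\preceq p!\,(\tr\Sigma_j)^{p-1}\Sigma_j$. Summing the exponential series, we get for $|\theta|\le1/(2\mathsf b)$
\[
 \log\E e^{\theta\zeta_j\zeta_j^*}\preceq\theta\Sigma_j+2\theta^2(\tr\Sigma_j)\Sigma_j .
\]
By Theorem~\ref{thm:tools}(i),
\[
 \E\tr\exp\sum_j\Big(\theta(\zeta_j\zeta_j^*-\Sigma_j)-2\theta^2(\tr\Sigma_j)\Sigma_j\Big)\le d .
\]
The average of the exponent over $\alpha$ is $\theta N\tilde Z-2\theta^2N\int\|\Xi\|_F^2\Xi\Xi^*$. Since $\tr\exp$ is convex and monotone, averaging over $\alpha$ and $w'$ gives $\E\tr\exp(\theta NZ/2)\le d\,e^{2\theta^2N\mathsf v}$. Apply Markov's inequality with both signs of $\theta$ and $|\theta|=\min\{1/(2\mathsf b),\sqrt{\Lambda/(2\mathsf vN)}\}$.
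\end{proof}

\section{Problem statement: least squares from a single trajectory}
\label{sec:ols}
\subsection{Ordinary Least Squares estimator}
We observe $x_0=0$ and $x_{t+1}=Ax_t+w_t$ for $0\le t<N$, where $N>n$. Let $\X_-=[x_0,\ldots,x_{N-1}]$ and $\X_+=[x_1,\ldots,x_N]$. Almost surely $\X_-$ has rank $n$. Let $P$ be the orthogonal projection onto its row space. Then
\begin{equation}
\label{eq:ols}
 \hat A=\X_+\X_-^T(\X_-\X_-^T)^{-1},\qquad (\hat A-A)\X_-=EP,\qquad
 \|\hat A-A\|\le\frac{\|EP\|}{\sigma_n(\X_-)} .
\end{equation}
Let $y_j$ be the $j$th row of $\X_-$ and $V_j$ the span of the other rows. As in \cite{naeem}, the negative second moment identity \cite{taovu} gives
\begin{equation}
\label{eq:frob}
 \|\hat A-A\|_F\le\|EP\|\Big(\sum_{j=1}^n\operatorname{dist}(y_j,V_j)^{-2}\Big)^{1/2}.
\end{equation}
If $P$ were independent of $E$, then $\|EP\|$ would be of order $\sqrt n$, which is the value used in \cite{naeem}. But $P$ is a function of $E$, and we will see that $\|EP\|$ can be of order $\sqrt N$. Bounding this term is the main task.

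\paragraph{The trajectory in the frequency domain:}
Put $\chi(z)=\det(zI-A)$ and
\[
 F(z)=(zI-A)^{-1},\qquad h(z)=\chi(z)^{-1}(1,z,\ldots,z^{n-1})^T .
\]
For $v\in\R^n$ define the row vector $f_v=v^TF$ and the scalar $\kappa_v=v^TFx_N$. Multiplying the recursion by $z^{-t}$ and summing gives, for $z\notin\spec(A)\cup\{0\}$,
\begin{equation}
\label{eq:z}
 \hat y_v(z):=\sum_{t=0}^{N-1}v^Tx_t\,z^{-t}=f_v(z)W(z)-z^{1-N}\kappa_v(z).
\end{equation}
The last term is the transient familiar from frequency domain identification \cite{pintelon}. It is random and may be huge. However, by Cramer's rule $\kappa_v$ always lies in the fixed $n$-dimensional space spanned by the entries of $h$.

\paragraph{Discounting dominant frequencies:}
A \emph{weight} is a measurable function $\omega:\T\to[0,1]$ for which $\Gamma_F=\int\omega FF^*$ and $\Gamma_h=\int\omega hh^*$ are finite and positive definite. Write $\|f\|_\omega^2=\int\omega|f|^2$, $\tilde F=\Gamma_F^{-1/2}F$ and $\tilde h=\Gamma_h^{-1/2}h$. The \emph{leverage} of $\omega$ is the function
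\[
 \ell(z)=\|\tilde F(z)\|_F^2+|\tilde h(z)|^2,\qquad z\in\C\setminus\spec(A).
\]
It is defined off the circle as well. By construction and Cauchy--Schwarz,
\begin{equation}
\label{eq:lev}
 \int\omega\ell=2n,\qquad |f_v(z)|^2\le\ell(z)\|f_v\|_\omega^2,\qquad
 |\kappa_v(z)|^2\le\ell(z)\|\kappa_v\|_\omega^2 .
\end{equation}
The next lemma is a continuous form of the reweightings in \cite{forster,cohen}.

\begin{lemma}
\label{lem:weight}
For every $A$ and every $\tau>2n$ there is a weight that satisfies $\omega=(1+\ell/\tau)^{-1}$ on $\T\setminus\spec(A)$. In particular $\omega\ell\le\tau$ and $\int(1-\omega)=2n/\tau$.
\end{lemma}
\begin{proof}
For Hermitian $Y_1,Y_2\succ0$ let $q=\tr(F^*Y_1F)+h^*Y_2h$, and consider
\[
 \Psi(Y_1,Y_2)=\tau\int\log(1+q/\tau)-\log\det Y_1-\log\det Y_2 .
\]
The integral is finite, because the integrand has only logarithmic singularities. On $\T$ we have $q\ge\|Y_1\|/(1+\|A\|)^2$. We also have $q\ge\|Y_2\|\,|p/\chi|^2$ for some polynomial $p$ of degree less than $n$ with a unit coefficient vector, and Mahler's inequality gives $\int\log|p|\ge-n\log2$.

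Let $R$ and $r$ be the largest and the smallest of the $2n$ eigenvalues of $Y_1$ and $Y_2$. The preceding bounds show that
\[
 \Psi\ge(\tau-2n)\log^+R+\log(1/r)-\mathrm{const}(A,\tau).
\]
Hence $\Psi$ attains its minimum. At a minimizer set $\omega=(1+q/\tau)^{-1}$. The first order conditions read $\Gamma_F=Y_1^{-1}$ and $\Gamma_h=Y_2^{-1}$, so $\ell=q$. Finally $1-\omega=\omega\ell/\tau$, and \eqref{eq:lev} applies.
\end{proof}

\paragraph{Error bounds and the deterministic part of the cross term:}
The following theorem assumes neither stability nor regularity.

\begin{theorem}
\label{thm:cross}
Let $\omega$ be a deterministic weight with $\omega\ell\le\tau$ on $\T$. Let $\Lambda\ge1$ and $N\ge C_2\tau\Lambda$, where $C_2\ge1$ is a large universal constant. Put $\beta=n\Lambda+N\int(1-\omega)$. With probability at least $1-12ne^{-\Lambda}$, for all $v\in\R^n$ and all unit vectors $u\in\R^n$,
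\begin{gather}
 \int\omega|f_vW|^2\le2N\|f_v\|_\omega^2,\qquad
 N\|f_v\|_\omega^2+\|\kappa_v\|_\omega^2\le2\,|v^T\X_-|^2,
 \label{eq:norms}\\
 \Big|u^TE\X_-^Tv-N\int\omega f_vu\Big|\le C\sqrt\beta\;|v^T\X_-| .
 \label{eq:cross}
\end{gather}
\end{theorem}
\begin{proof}
Note that $\tau\ge2n$ by \eqref{eq:lev}. We bound five random matrices.
\begin{enumerate}
\item Theorem~\ref{thm:period} with $\Xi=\sqrt\omega\,\tilde F$ and $\mathsf b=\mathsf v=\tau$ gives
\[
 \tfrac34NI\preceq\int\omega\tilde FWW^*\tilde F^*\preceq\tfrac54NI .
\]

\item The matrix $\int\omega z^{N-1}\tilde FW\tilde h^*$ is a Gaussian series in the entries of $E$. Its coefficients are Fourier coefficients of the functions $\omega\tilde Fe_i\tilde h^*$, $1\le i\le n$. By Bessel's inequality the two sums in Theorem~\ref{thm:tools}(ii) are at most
\[
 \int\omega^2|\tilde h|^2\tilde F\tilde F^*\preceq\tau I
 \qquad\text{and}\qquad
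 \int\omega^2\|\tilde F\|_F^2\,\tilde h\tilde h^*\preceq\tau I .
\]
So this matrix has norm at most $\sqrt{2\tau\Lambda}\le\sqrt N/4$.

\item Theorem~\ref{thm:period} with $\Xi=\sqrt{1-\omega}\,I$, $\mathsf b=n$ and $\mathsf v=n\int(1-\omega)$ gives $\|\int(1-\omega)WW^*\|\le C\beta$.

\item We have $\int\omega z^{1-N}\tilde hW^*=\sum_tm_tw_t^T$, where the $m_t$ are Fourier coefficients of $\omega\tilde h$. Hence $\sum_tm_tm_t^*\preceq I$. Theorem~\ref{thm:tools}(ii) with $\mathsf v=n$ bounds the norm of this matrix by $\sqrt{2n\Lambda}$.

\item Let $r=1+\omega\ell/n$, so that $\int r=3$. Let $\Xi$ be the $2n\times n$ matrix with upper block $r^{-1/4}\sqrt\omega\,\tilde F$ and lower block $r^{1/4}\sqrt\omega\,I$. Then
\[
 \|\Xi\|_F^2\le2n\sqrt r,\qquad
 \Xi\Xi^*\preceq2\diag\big(r^{-1/2}\omega\tilde F\tilde F^*,\ r^{1/2}I\big).
\]
So Theorem~\ref{thm:period} applies with $\mathsf b=C\sqrt{n\tau}$ and $\mathsf v=12n$. Since $\tau\Lambda\le N$, its off-diagonal block gives $\|\int\omega\tilde F(WW^*-NI)\|\le C\sqrt{nN\Lambda}$.
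\end{enumerate}
The five failure probabilities add up to $12ne^{-\Lambda}$.

Item 1 gives the first bound in \eqref{eq:norms}. By Parseval's identity, \eqref{eq:z} and items 1 and 2,
\[
 |v^T\X_-|^2\ge\int\omega|\hat y_v|^2
 \ge\tfrac34N\|f_v\|_\omega^2+\|\kappa_v\|_\omega^2-\tfrac12\sqrt N\,\|f_v\|_\omega\|\kappa_v\|_\omega ,
\]
which gives the second. Parseval's identity also gives
\[
 u^TE\X_-^Tv=\int(1-\omega)\,\hat y_vW^*u-\int\omega z^{1-N}\kappa_vW^*u+\int\omega f_vWW^*u .
\]
By Cauchy--Schwarz and item 3, the first term has modulus at most $C\sqrt\beta\,|v^T\X_-|$. By item 4, the second has modulus at most $\sqrt{2n\Lambda}\,\|\kappa_v\|_\omega$. By item 5, the third differs from $N\int\omega f_vu$ by at most $C\sqrt{nN\Lambda}\,\|f_v\|_\omega$. Now use \eqref{eq:norms}.
\end{proof}

\subsection{Learning rate for regular dynamics}
It remains to bound $\int\omega f_vu$. If $A$ is strictly stable and $\omega\equiv1$, this integral vanishes by Cauchy's theorem. In general it does not, because of the discounted arcs and the poles outside the circle.

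\paragraph{Moving the contour:}
We replace Cauchy's theorem with an inequality of Poisson--Jensen type. It trades the missing arcs and the poles for a measure $\nu$ of small mass. The measure is placed where the factor $z^{-N}$ has tamed the transient in \eqref{eq:z}, and only the \emph{logarithm} of the integrand is charged there.

\begin{lemma}
\label{lem:green}
Let $2n<\tau\le N$, and let $\omega$ and $\ell$ be as in Lemma~\ref{lem:weight}. There is a positive measure $\nu$ on $\{|z|>1\}\setminus\spec(A)$, depending only on $A$, $N$ and $\tau$, with these properties.
\begin{enumerate}
\item[(a)] Its total mass is at most $5nN/\tau$.
\item[(b)] On its support, $\ell(z)\le e\tau|z|^{2N}$.
\item[(c)] Let $a$ be a scalar rational function with poles only in $\spec(A)$, $a(\infty)=0$ and $\|a\|_\omega<\infty$. Then
\[
 N\re\int\omega a\ \le\ 3N\|a\|_\omega^2+2\int\log(1+|a|)\,d\nu+\frac{19\,nN}{\tau}.
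\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A test function.} Put $\phi=\log(\ell/\tau)$ and $\psi=2N\log|z|$. The function $|\chi|^2\ell$ is a sum of squared moduli of polynomials without a common zero, because the entries of $\chi\tilde h$ span the polynomials of degree less than $n$. Hence $\phi$ is smooth and subharmonic off $\spec(A)$. Near an eigenvalue $\lambda$ of algebraic multiplicity $m_\lambda$, it equals $-2m_\lambda\log|z-\lambda|$ plus a smooth function. At infinity $\phi\to-\infty$.

Fix a smooth convex function $g$ with $g=0$ on $(-\infty,0]$ and $g'=1$ on $[1,\infty)$. For $|z|\ge1$ define
\[
 G=\tfrac12\big(\psi+g(\phi-\psi)-g(\phi)\big).
\]
Since $0\le g'\le1$ and $\psi\ge0$, we have $G\ge0$. Moreover $G=0$ wherever $\phi-\psi\ge1$. In particular $G$ vanishes near every eigenvalue, so it extends smoothly to all of $\{|z|\ge1\}$. Near infinity $G=N\log|z|$. On $\T$ we have $G=0$, and the radial derivative is
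\[
 \partial_rG=N\omega_0,\qquad \omega_0:=1-g'(\phi).
\]

\emph{Its Laplacian.} Since $\psi$ is harmonic, $\Delta G/2\pi=\nu-\nu_-$ on $\{|z|>1\}$, where $\nu$ and $\nu_-$ are the measures with the nonnegative densities
\[
 \frac{g''(\phi-\psi)\,|\nabla(\phi-\psi)|^2}{4\pi}
 \qquad\text{and}\qquad
 \frac{g''(\phi)|\nabla\phi|^2+\big(g'(\phi)-g'(\phi-\psi)\big)\Delta\phi}{4\pi}.
\]
Both densities vanish near the eigenvalues and near infinity. On the support of $\nu$ we have $\phi-\psi\le1$, which is (b).

The density of $\nu_-$ is at most $\Delta[g(\phi)]/4\pi$, and this function is nonnegative on all of $\C\setminus\spec(A)$. Now $g(\phi)$ vanishes near infinity and equals $\phi$ plus a constant near each eigenvalue. So the divergence theorem bounds the total mass:
\[
 |\nu_-|\le\frac1{4\pi}\int_{\C\setminus\spec(A)}\Delta[g(\phi)]\,dx\,dy=\sum_\lambda m_\lambda=n .
\]

\emph{Green's identity.} Let $U$ be smooth off $\spec(A)$, and smooth in $1/z$ at infinity. Apply Green's identity to $G$ and $U$ on $1<|z|<R$ and let $R\to\infty$. The singularities of $U$ play no role, because $G$ vanishes near them. The term $G\,\partial_rU$ on the outer circle contributes $O(R^{-1}\log R)$. We obtain
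\begin{equation}
\label{eq:green}
 N\int\omega_0U+\int U\,d\nu-\int U\,d\nu_-=N\,U(\infty)+\frac1{2\pi}\int_{|z|>1}G\,\Delta U\,dx\,dy .
\end{equation}
Take $U=1$. Since $1-\omega_0\le\mathbf 1\{\ell\ge\tau\}\le2(1-\omega)$, we get $|\nu|\le n+4nN/\tau$, which proves (a).

Next take
\[
 U=\frac12\log\frac{1+|1-a|^2}{2}=\frac12\log\Big(1-\re a+\frac{|a|^2}{2}\Big).
\]
This function is subharmonic off $\spec(A)$ and $U(\infty)=0$, so the right side of \eqref{eq:green} is nonnegative. It also satisfies
\[
 U\le-\tfrac12\re a+\tfrac14|a|^2,\qquad U\le\log(1+|a|),\qquad U\ge-\tfrac12 .
\]
Using these three bounds in the three terms on the left of \eqref{eq:green} gives
\begin{equation}
\label{eq:trunc}
 N\re\int\omega_0a\le\frac N2\int\omega_0|a|^2+2\int\log(1+|a|)\,d\nu+n .
\end{equation}

\emph{Returning to $\omega$.} We have $\omega_0\le4\omega$, because $\omega_0=0$ where $\ell\ge e\tau$. We also have $(\omega-\omega_0)^2/\omega\le9(1-\omega)$. Indeed, where $\ell\le\tau$ we have $\omega_0=1$ and $\omega\ge\frac12$, and elsewhere $|\omega-\omega_0|\le3\omega$ and $\omega\le1-\omega$. Therefore
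\[
 \Big|\int(\omega-\omega_0)a\Big|\le\frac14\|a\|_\omega^2+\int\frac{(\omega-\omega_0)^2}{\omega}
 \le\frac14\|a\|_\omega^2+\frac{18n}{\tau}.
\]
Together with \eqref{eq:trunc} this proves (c).
\end{proof}

On the support of $\nu$, the data control the single number $f_v(z)W(z)$ through \eqref{eq:z}. If the resolvent has only one large singular value, this one number controls the whole vector $f_v(z)$. That is the only use of regularity in the next proof.

\begin{theorem}[Main theorem]
\label{thm:main}
There are universal constants $C_0,C_1$ with the following property. Let $A\in\R^{n\times n}$ and $\delta\in(0,\frac12)$, and put
\[
 \neff=n\,\log\frac n\delta\,\log\frac{N(1+\|A\|)}{\delta\,\mu_N(A)} .
\]
If $N\ge C_0\neff$, then with probability at least $1-\delta$,
\[
 \|(\hat A-A)\X_-\|\le C_1\sqrt{\neff},\qquad
 \sigma_n(\X_-)\ge\sqrt N-C_1\sqrt{\neff},\qquad
 \|\hat A-A\|\le2C_1\sqrt{\frac{\neff}{N}} .
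\]
\end{theorem}
\begin{proof}
Write $M=\|A\|$ and $\mu=\mu_N(A)$, and set
\[
 \Lambda=\log\frac{32n}{\delta},\qquad \tau=\frac{N}{C_2\Lambda},\qquad K=\frac{e^\Lambda N(1+M)}{\mu}.
\]
Then $n\Lambda\log K\le C\neff$, and $4n\le\tau\le N$ if $C_0$ is large. Take $\omega$ from Lemma~\ref{lem:weight} and $\nu$ from Lemma~\ref{lem:green}. We have $\int\omega\ge\frac12$, $\beta\le Cn\Lambda$ and $|\nu|\le m:=5C_2n\Lambda$.

\emph{Step 1: the good event.} For $z\notin\spec(A)$ let $\xi(z)$ be a top unit right singular vector of $F(z)$, chosen measurably. It is deterministic. The sum $\xi(z)^*W(z)$ contains the term $\xi(z)^*w_0$, which is independent of the others. So its real or its imaginary part is a Gaussian of variance at least $\frac12$, and $\E|\xi(z)^*W(z)|^{-1/2}\le C$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-\Lambda}$,
\[
 \int|\xi^*W|^{-1/2}\,d\nu\le Ce^\Lambda m
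 \qquad\text{and}\qquad
 \|E\|_F^2\le e^\Lambda nN .
\]
Since $\log(1+1/s)\le2\log(1+s^{-1/2})$, the first bound and Jensen's inequality give
\begin{equation}
\label{eq:smallball}
 \int\log\big(1+|\xi^*W|^{-1}\big)\,d\nu\le2m\log(1+Ce^\Lambda)\le Cm\log K .
\end{equation}
We work on the intersection of this event with that of Theorem~\ref{thm:cross}. It has probability at least $1-(12n+2)e^{-\Lambda}$.

Fix a unit vector $u$ and a vector $v$ with $|v^T\X_-|=1$. By \eqref{eq:norms}, $\|f_v\|_\omega^2\le2/N$ and $\|\kappa_v\|_\omega^2\le2$. On $\T$ we have $|v|=|f_v(z)(zI-A)|\le(1+M)|f_v(z)|$. Integrating the square against $\omega$ gives $|v|\le2(1+M)/\sqrt N\le1+M$.

\emph{Step 2: a pointwise bound.} We claim that on the support of $\nu$,
\begin{equation}
\label{eq:point}
 |f_v(z)|\le CK^2\big(1+|\xi(z)^*W(z)|^{-1}\big).
\end{equation}
If $|z|\le1+1/N$, then \eqref{eq:lev} and Lemma~\ref{lem:green}(b) give $|f_v(z)|^2\le2e^3\tau/N\le C$. If $|z|\ge1+M$, then $\|F(z)\|\le1$ and $|f_v(z)|\le1+M$.

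Suppose now that $1+1/N<|z|<1+M$. By Cauchy--Schwarz, $|\hat y_v(z)|\le\sqrt N$. By \eqref{eq:lev} and Lemma~\ref{lem:green}(b), $|z^{1-N}\kappa_v(z)|\le|z|\sqrt{2e\tau}$. So \eqref{eq:z} gives
\[
 |f_v(z)W(z)|\le C(1+M)\sqrt N .
\]
Since $\sigma_2(F(z))=1/\sigma_{n-1}(zI-A)\le1/\mu$, the singular value decomposition of $F(z)$ gives
\[
 f_v(z)=\gamma\,\xi(z)^*+f',\qquad \gamma\in\C,\qquad |f'|\le(1+M)/\mu .
\]
Also $|W(z)|\le\sqrt N\|E\|_F\le e^{\Lambda/2}N\sqrt n$. Hence
\[
 |\gamma|\,|\xi(z)^*W(z)|\le|f_v(z)W(z)|+|f'|\,|W(z)|\le CK^2,
\]
and \eqref{eq:point} follows.

\emph{Step 3: the projected noise.} Let $\eta=\sqrt{n\Lambda\log K}$, so that $1\le\eta\le K$. Apply Lemma~\ref{lem:green}(c) to $a=\eta f_vu$. By \eqref{eq:point} and \eqref{eq:smallball}, $\int\log(1+|a|)\,d\nu\le Cm\log K\le C\eta^2$. Moreover $3N\|a\|_\omega^2\le6\eta^2$ and $nN/\tau\le C\eta^2$. Dividing by $\eta$ gives
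\[
 N\re\int\omega f_vu\le C\eta .
\]
With \eqref{eq:cross}, this yields $u^TE\X_-^Tv\le C\eta$. The supremum of the left side over the admissible $u$ and $v$ is $\|EP\|$. Thus $\|EP\|\le C\sqrt{\neff}$, which is the first claim.

\emph{Step 4: the smallest singular value.} Apply Steps 1--3 also with horizon $N-1$, noting that $\mu_{N-1}(A)\ge\mu$. Mark the corresponding objects with a prime. The columns of $\X_+'=A\X_-'+E'$ are columns of $\X_-$, and $\X_+'(I-P')=E'-E'P'$. Therefore
\[
 \sigma_n(\X_-)\ge\sigma_n(E')-\|E'P'\|\ge\sqrt{N-1}-\sqrt n-\sqrt{2\Lambda}-C\sqrt{\neff},
\]
where Theorem~\ref{thm:tools}(iii) costs a further probability $e^{-\Lambda}$. This is the second claim. The third follows from \eqref{eq:ols} once $C_0\ge4C_1^2$. The total failure probability is at most $(24n+5)e^{-\Lambda}\le\delta$.
\end{proof}

\paragraph{Statistics of the rows of the data matrix:}
On the event of the theorem, every distance $\operatorname{dist}(y_j,V_j)$ is at least $\sigma_n(\X_-)\ge\sqrt N/2$, however large $\sigma_1(\X_-)$ may be. So \eqref{eq:frob} gives $\|\hat A-A\|_F\le C\sqrt{n\,\neff/N}$.

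\paragraph{Nearly repeated explosive modes and the failure of OLS:}
We now show that $n$ and $\log(1/\mu)$ must be multiplied rather than added. As in \cite{nielsen,phillips}, repeated eigenvalues allow a combination of the rows in which the explosion cancels. Here $n/2$ repeated eigenvalues, each explosive by only $O(1/n)$, bias the same few coordinates.

\begin{theorem}
\label{thm:lower}
Let $n\ge4$ be even and $0<\mu\le n^{-C}$. There is a matrix $A'$ with $\|A'\|\le4$ and $\mu_N(A')\ge\mu$ for all $N$, such that OLS on a trajectory of $A'$ satisfies
\[
 \mathbb P\big(\|\hat A-A'\|\ge2^{-11}\big)\ge0.9
 \qquad\text{whenever}\qquad Cn\log n\le N\le\tfrac16\,n\log(1/\mu).
\]
\end{theorem}
\begin{proof}
\emph{An irregular system.} Let $k=n/2$ and $\varrho=2^{1/k}$. For $j\in\mathbb Z/k\mathbb Z$ let $d_j=\min\{2^{|j|},k\}$, where $|j|$ is the cyclic distance to $0$. Then $d_0=1$ and $\sum_jd_j^{-2}\le3$. Let $O$ be the direct sum of two cyclic shifts on $\R^k$, and $D$ the direct sum of two copies of $\diag(d_j)$. Put $A=\varrho DOD^{-1}$. Then
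\[
 \|A\|\le3,\qquad \|A^{-1}\|\le2,\qquad \|A^t\|\le k\,2^{t/k},\qquad \chi(z)=(z^k-2)^2 .
\]

We use the weight $\omega\equiv1$. Write $F=DF_0$ with $F_0=(zI-\varrho O)^{-1}D^{-1}$. The matrix
\[
 \int F_0F_0^*=\sum_{t\ge1}\varrho^{-2t}O^{-t}D^{-2}O^{t}
\]
is diagonal with entries in $[\frac13,4]$. On $\T$, each column of $(zI-\varrho O)^{-1}=(z^k-2)^{-1}\sum_{i<k}z^{k-1-i}\varrho^iO^i$ has squared norm at most $4k$. Hence $\|\tilde F\|_F^2\le3\|F_0\|_F^2\le36n$. Since $1\le|\chi|\le9$ on $\T$, also $|\tilde h|^2\le81n$. So Theorem~\ref{thm:cross} applies with $\tau=117n$ and $\Lambda=\log(240n)$, and its event has probability at least $0.95$. All eigenvalues lie outside $\T$, so $\int F=F(0)=-A^{-1}$, and \eqref{eq:cross} becomes
\begin{equation}
\label{eq:bias}
 \big|u^TE\X_-^Tv+N\,v^TA^{-1}u\big|\le C\sqrt{n\Lambda}\,|v^T\X_-| .
\end{equation}

\emph{Cancelling the transient.} The vectors $O^tD^{-1}x_N$ span a space of dimension at most $k$. Let $Q$ be the orthogonal projection onto its complement. Then $Q$ commutes with $O$ and $\tr Q\ge k$. The diagonal of $Q$ is therefore constant along each of the two cycles, and at least $\frac12$ along one of them. Let $u$ be the coordinate vector of index $0$ in that cycle, and define $v$ by $Dv=-QO^{-1}u$. Then
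\[
 \kappa_v=0,\qquad \|f_v\|_\omega^2\le4,\qquad -v^TA^{-1}u=\varrho^{-1}|QO^{-1}u|^2\ge\tfrac14 .
\]
By \eqref{eq:z} and \eqref{eq:norms}, $|v^T\X_-|^2\le8N$. So \eqref{eq:bias} gives
\[
 |u^TEP|\ge\frac{N/4}{\sqrt{8N}}-C\sqrt{n\Lambda}\ge\frac{\sqrt N}{16}.
\]
Now apply \eqref{eq:bias} with $v=(\hat A-A)^Tu$, for which $v^T\X_-=u^TEP$. It gives
\[
 |u^TEP|^2\le2N\|\hat A-A\|+C\sqrt{n\Lambda}\,|u^TEP| .
\]
For $N\ge Cn\log n$ it follows that $\|\hat A-A\|\ge2^{-10}$.

\emph{Splitting the eigenvalues.} Obtain $A'$ by multiplying the second block of $A$ by $1+n\mu$. Then $\|A'-A\|\le3n\mu\le2^{-11}$. The matrix $D^{-1}A'D$ is normal, and its eigenvalues are at least $n\mu$ apart. Since $D$ has condition number at most $k$, we get $\sigma_{n-1}(zI-A')\ge n\mu/(2k)=\mu$ for all $z$.

The relative entropy of the law of the trajectory under $A$ with respect to its law under $A'$ is
\[
 \frac12\sum_{t<N}\E_A|(A'-A)x_t|^2\le\frac92\,n^3\mu^2N^2k^2\,4^{N/k}\le n^7\mu^2\,16^{N/k}\le n^7\mu .
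\]
Here we used $N/k\le2^{N/k}$ and $N\le\frac16n\log(1/\mu)$. By Pinsker's inequality the two laws are within $0.05$ in total variation, which completes the proof.
\end{proof}

Fix the confidence at $0.9$ and the accuracy at $2^{-12}$, and let $\mu\le n^{-C}$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the sample complexity of OLS over systems with norm at most $4$ and margin at least $\mu$ lies between $c\,n\log(1/\mu)$ and $C\,n\log n\log(1/\mu)$.

\section{Structure of invariant subspaces: one Jordan block and two}
\label{sec:jordan}
\paragraph{Strong spatial correlations are compatible with a large margin:}
Let $J_n(\lambda)$ be the Jordan block with $\lambda$ on the diagonal and ones above it.

\begin{corollary}
\label{cor:classes}
The margin satisfies the following bounds.
\begin{enumerate}
\item[(a)] $\mu_N(J_n(\lambda))\ge2/n$ for every real $\lambda$.
\item[(b)] $\mu_N(A)\ge1/(RN)$ if $A-A_0$ has rank at most one and $\sup_{t\ge0}\|A_0^t\|\le R$.
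\item[(c)] $\mu_N(A)\ge\min\{s/2,1/N\}/R$ if $A$ has an eigenbasis of condition number $R$, and its eigenvalues outside the closed unit disc are simple and at least $s$ apart.
\end{enumerate}
In each case, if $\|A\|$, $R$, $1/s$ and $1/\delta$ are polynomial in $n$, then with probability at least $1-\delta$,
\[
 \|\hat A-A\|=O\Big(\sqrt{\frac{n\log n\log N}{N}}\Big)
\]
for every $N$ beyond a threshold of order $n\log^2n$.
\end{corollary}
\begin{proof}
(a) Let $r=|z-\lambda|$, and let $B$ be $zI-J_n(\lambda)$ without its last row. Then $BB^*$ is a tridiagonal Toeplitz matrix with eigenvalues $1+r^2-2r\cos(\pi j/n)$, $1\le j<n$. These are all at least $\sin^2(\pi/n)$. So $\sigma_{n-1}(zI-J_n(\lambda))\ge\sigma_{n-1}(B)\ge2/n$.

(b) The Neumann series gives $\|(zI-A_0)^{-1}\|\le R/(|z|-1)$. By interlacing, $\sigma_{n-1}(zI-A)\ge\sigma_n(zI-A_0)$.

(c) If $|z|\ge1+1/N$, at most one eigenvalue, counted with multiplicity, is closer to $z$ than $\min\{s/2,1/N\}$. The change of basis alters each singular value by a factor of at most $R$.

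The last statement is Theorem~\ref{thm:main}.
\end{proof}

Part (a) contains the single Jordan block of \cite{naeem,naeem2}, including its marginally stable and explosive versions. Part (b) contains the diagonal system with one explosive mode from \cite{naeem}, and also every companion matrix. In exact arithmetic, none of these systems has a non-vanishing OLS error.

\paragraph{Generic systems:}
A small margin does not survive a random perturbation. The argument follows the Schur complement method of \cite{banks}.

\begin{corollary}
\label{cor:smooth}
Let $A=A_0+sZ$, where $A_0$ is arbitrary, $0<s\le1$, and $Z$ has independent standard normal entries. With probability at least $1-\delta$ over $Z$, for all $N$,
\[
 \|A\|\le\|A_0\|+n\sqrt{2/\delta},\qquad
 \mu_N(A)\ge\frac{c\,\delta s^2}{n^7(1+\|A_0\|)} .
\]
In particular, for bounded $A_0$ and fixed accuracy and confidence, OLS needs $O(n\log n\log(n/s))$ samples.
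\end{corollary}
\begin{proof}
Fix $z$ and $t\le1$. Almost surely $H=(zI-A)^{-1}$ exists. Suppose that $\sigma_2(H)\ge1/t$. The second compound matrix of $H$ has norm $\sigma_1(H)\sigma_2(H)$. So some $2\times2$ submatrix $H'$ has $|\det H'|\ge\sigma_1(H)\sigma_2(H)/n^2$, and hence $\|H'^{-1}\|\le n^2t$.

The matrix $H'^{-1}$ is a Schur complement of $zI-A$. That is, it equals a $2\times2$ submatrix of $-sZ$ plus a function of the other entries of $Z$. A union bound over the positions of $H'$ gives
\[
 \mathbb P\big(\sigma_{n-1}(zI-A)\le t\big)\le n^4(n^2t/s)^4 .
\]
Let $R=\|A_0\|+n\sqrt{2/\delta}$. By Markov's inequality, $\|A\|\le R$ with probability at least $1-\delta/2$, and then only $|z|\le R+1$ matters. Singular values are $1$-Lipschitz in $z$. A union bound over a $(t/2)$-net of this disc shows that the margin is at least $t/2$, except with further probability $C(R+1)^2n^{12}t^2/s^4$. Take $t=c\sqrt\delta\,s^2/(n^6(R+1))$.
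\end{proof}

\paragraph{Two invariant subspaces with a common eigenvalue:}
A strictly stable matrix is regular, but it can be exponentially close to an irregular one. This happens when a Jordan block is cut in half. We use the weak type $(1,1)$ bound for triangular truncation \cite{gohberg,dodds}: the strictly upper triangular part of a square matrix $H$ has $j$th singular value at most $C\|H\|_1/j$. By the Schur form, every nilpotent matrix $L$ therefore satisfies
\begin{equation}
\label{eq:weak}
 \sigma_j(L)\le C\,\|L+L^*\|_1/j .
\end{equation}

\begin{theorem}
\label{thm:two}
Let $n=2k\ge4$, $1-1/k\le\lambda\le1$ and $A=J_k(\lambda)\oplus J_k(\lambda)$. If $16n\le N\le cn^2$, then with probability at least $1-2e^{-N/32}$,
\[
 \|(\hat A-A)\X_-\|\ge2^{-10}\sqrt N .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tools}(iii) we may assume $\sqrt N/2\le\sigma_n(E)\le\|E\|\le2\sqrt N$. Suppose that $\|EP\|\le\epsilon\sqrt N$ with $\epsilon=2^{-10}$. We show that $N$ is then at least a universal multiple of $n^2$.

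\emph{Removing the final state.} Write $S=A-\lambda I$ and $\gamma=1-\lambda$. Since $S^k=0$, the space $\{v: v^TS^jx_N=0\text{ for all }j\ge0\}$ has dimension $r\ge k$. It is invariant under $S^T$. Choose a basis of it as the rows of a matrix $B$, in such a way that $Q=B\X_-/\sqrt N$ has orthonormal rows. Then $BS=LB$ for a nilpotent $r\times r$ matrix $L$. Since $Bx_0=Bx_N=0$, we have $B\X_+/\sqrt N=Q\Pi$, where $\Pi$ is the cyclic shift on $\R^N$. Put
\[
 D=Q(\Pi-I)=(L-\gamma I)Q+\frac{BE}{\sqrt N},\qquad Y=\frac{EQ^T}{\sqrt N},\qquad \mathcal E=\|D\|_F^2 .
\]
Then $\|Y\|\le\epsilon$ and $DQ^T=L-\gamma I+BY$. Because $\Pi$ is orthogonal, $DD^T=-DQ^T-QD^T$. Hence
\begin{equation}
\label{eq:sym}
 L+L^T=2\gamma I-DD^T-BY-(BY)^T .
\end{equation}
Taking traces and using $r\gamma\le2$ gives $\mathcal E\le4+2\epsilon\|B\|_1$.

\emph{Bounding $\|B\|_1$.} We have $\sigma_n(E(I-P))\ge\sqrt N/4$ and
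\[
 BE(I-P)/\sqrt N=D(I-P)=Q\Pi(I-P).
\]
So $\|B\|\le4$ and $\|B\|_F\le4\sqrt{\mathcal E}$. The formula for $DQ^T$ then gives $\|L\|_F\le2\sqrt{\mathcal E}+1$. Thus $L$ has at most $32\mathcal E+8$ singular values above $\frac12$.

Since $I-SS^T$ has rank two, $B-LBS^T$ has rank at most two. As in the displacement argument of \cite{beckermann}, it follows that $\sigma_{j+p}(B)\le\frac12\sigma_j(B)$ for all $j$, for some integer $p\le32\mathcal E+10$. Hence $\|B\|_1\le2p\|B\|\le256\mathcal E+80$. Combined with the trace bound, this gives $\mathcal E\le9$ and $\|B\|_1\le C$.

\emph{Conclusion.} By \eqref{eq:sym}, $\|L+L^T\|_1\le C$. By \eqref{eq:weak} and the second expression for $D$, we get $\sigma_j(D)\le C/j$ for all $j\le r$. On the other hand, the singular values of $\Pi-I$ are $2|\sin(\pi i/N)|$, $0\le i<N$. By interlacing, $\sigma_j(D)$ is at least the $(r-j+1)$th smallest of them, and so $\sigma_j(D)\ge2(r-j)/N$. Taking $j=\lfloor r/2\rfloor$ gives $r/N\le C/r$. Since $r\ge n/2$, this is impossible for $N\le cn^2$ with $c$ small.
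\end{proof}

For $J_n(\lambda)$, which differs from this matrix in a single entry, the same quantity is $O(\sqrt{n\log n\log N})$ once $N\ge Cn\log^2n$, by Theorem~\ref{thm:main}.

\section{Conclusion and future work}
\label{sec:end}
The classical regularity condition has a quantitative form that remains valid in high dimensions. With margin $\mu$, the worst-case sample complexity of OLS is $n\log(1/\mu)$ up to logarithmic factors in $n$, whatever the size of the states. One large invariant subspace or one explosive mode does no harm. Failure requires the resolvent to be very large in two independent directions at the same point outside the unit disc.

Several questions remain open. The upper and lower bounds differ by a factor $\log n$. Theorem~\ref{thm:lower} is a worst-case statement, and we do not claim that every system with a small margin is hard. Theorem~\ref{thm:two} bounds the in-sample prediction error, and we have not proved the corresponding lower bound on $\|\hat A-A\|$ for that matrix. Finally, Theorem~\ref{thm:period} uses the unitary invariance of Gaussian noise, so other excitations will need a different concentration argument.

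\end{document}
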